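# Minimax Limits for Multivariate Spatio-Temporal VAR Estimation from Randomly Selected Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multivariate spatio-temporal vector autoregression (VAR), one cross-variable network is shared by all $p$ locations, which suggests estimating it from a small random selection of them. This paper shows how far such a reduction can go. For every $k\ge2$, we construct two stable Gaussian VARs on $k$ mutually adjacent locations, with unit noise and $5^k$ variables, that differ in a single coefficient. Once any one location is hidden, they have the same law up to sign changes of coordinates. Hence, if the spatial graph can be partitioned into $k$-cliques, $o(p^{1-1/k})$ random locations cannot in the worst case detect an edge that has fixed strength at every location, even from infinitely long series.

We then determine the minimax rate when the spatial graph consists of disjoint cliques of fixed size $D$. Suppose that there are $m\ge5^D$ variables, the network degrees are bounded by a constant $\Delta\ge5^D$, and the transition matrix has operator norm at most $\rho<1$. If each location is kept with probability $q\le1/2$ and observed at $T\gtrsim\log m$ times, the minimax max-norm error for the per-location edge strengths has order
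$$\min\Big\{1,\ \Big(\frac{\log m}{pq^D}\Big)^{1/2}+\Big(\frac{\log m}{pq^DT^2}\Big)^{1/4}\Big\}.$$

## 1 Introduction

When $m$ variables are recorded at $p$ locations, a basic question is which variables drive which. Bai (2026) addresses it by writing each block of a VAR transition matrix as $B_{ij}=\gamma_{ij}\Theta_{ij}$. The pattern $\Theta_{ij}$ is supported on a known spatial graph, and $\Gamma=(\gamma_{ij})$ is the cross-variable network. For a fully observed system, under regularity and initialization conditions, that paper states an error bound for $\Gamma$ of order $\|\Gamma\|_0\sqrt{\log m/T}$. The number of locations does not appear in it. The climate application there estimates $\Gamma$ from 25 locations drawn at random from a North American grid. A natural improvement would be a guarantee for the network of the whole grid that uses only such a selection.

Several lines of work concern partially observed VARs. Geiger et al. (2015) illustrate how hidden series create spurious edges, and give conditions for generic identification when there are no more hidden than observed series. Jalali and Sanghavi (2012) treat a small number of hidden series. The results surveyed by Matta et al. (2020) allow most nodes to be hidden, for random graphs with specially structured weights. Dalle and De Castro (2022) obtain minimax bounds when the observed set changes over time. These results do not determine how many permanent locations a shared network requires. The closest in method is Klusowski and Wu (2018), who count $k$-vertex subgraphs from a random vertex sample and prove lower bounds using graphs whose smaller subgraph counts agree.

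In our problem the data reveal covariances rather than edges, and a Gaussian law is determined by pairs of coordinates. One might therefore expect about $\sqrt p$ random locations to suffice, since adjacent pairs begin to appear at that size. This paper shows that one may instead have to wait until an entire neighborhood has been selected.

There are three contributions. First, we construct an edge that stays concealed whenever any one of $k$ locations is missing. The difficulty is to do this with independent, equal-variance noise and with all variables recorded at every selected location. Second, for disjoint cliques of size $D$, under the conditions in the abstract, we prove matching minimax bounds. Consistent estimation is possible exactly when the expected number of selected locations is of larger order than $p^{1-1/D}(\log m)^{1/D}$. Third, for bounded-degree spatial graphs, fixed $m$ and infinite series, we bound the error that remains with fewer locations. This shows that the exponential dependence on $k$ of the concealed edge's strength is unavoidable.

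*Outline.* Section 2 gives the model and an estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

*Notations.* We write $A'$, $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the transpose, operator norm, Frobenius norm and largest absolute entry of $A$. For a random variable, $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. Also $[k]=\{1,\dots,k\}$. The constant $C$ may change between occurrences.

## 2 Model Formulation

Let $\mathcal W_t\in\mathbb R^{mp}$ be the stationary solution of
$$\mathcal W_t=\mathbf B\mathcal W_{t-1}+\epsilon_t,\qquad \epsilon_t\overset{\rm iid}{\sim}\mathcal N(0,I_{mp}).\tag{1}$$
The block $B_{ij}\in\mathbb R^{p\times p}$ gives the effect of variable $j$ on variable $i$. The noise variance is known. As in Bai (2026), active blocks are normalized by $\|\Theta_{ij}\|_F=1$, so that $|\gamma_{ij}|=\|B_{ij}\|_F$. We estimate the per-location strengths
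$$G=(g_{ij}),\qquad g_{ij}=|\gamma_{ij}|/\sqrt p .$$
The matrices $G$ and $\Gamma$ have the same support.

### 2.1 Structural Assumptions and Sampling Design

The spatial graph $\mathcal J_0\subseteq[p]^2$ is known, symmetric, and contains the diagonal. Thus the neighborhood of a location includes that location.

**Definition 1.** For $0<\rho<1$, the class $\mathcal B(\rho,\Delta)$ consists of all $\mathbf B$ such that $\|\mathbf B\|\le\rho$, every block is supported on $\mathcal J_0$, and every row and column of $\Gamma$ has at most $\Delta$ nonzero entries.

The spectral density is uniformly bounded above and below on this class. We do not require $\|\Gamma\|_\infty$ to stay bounded, because an effect of fixed size at every location has $|\gamma_{ij}|\asymp\sqrt p$.

A set $S\subseteq[p]$ is selected independently of the process. We observe $S$ and all $m$ variables at its locations at times $0,\dots,T$, where $T=\infty$ is allowed. When each location is selected independently with probability $q$, the minimax risk is
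$$\mathcal R=\inf_{\widehat G}\ \sup_{\mathbf B\in\mathcal B(\rho,\Delta)}\mathbb E\|\widehat G-G\|_\infty .$$

### 2.2 Estimation Algorithm

Suppose that $\mathcal J_0$ is a disjoint union of cliques of size $D$, an idealization of the clustered graphs simulated by Bai (2026). Put $N=pq^D$ and $\Delta_1=(\Delta+1)^2$. To estimate row $i$ of $G$, run Steps 1 and 2 for every set of variables $J\ni i$ with $|J|\le2\Delta_1$.

*Step 1: two-sided regression.* Take a clique $\mathcal C\subseteq S$ and a coordinate $u$ of variable $i$ in $\mathcal C$. Using the times $t=1,4,\dots,3\lfloor T/3\rfloor-2$, regress $\mathcal W_t(u)$ on all other coordinates of $(\mathcal W_{t-1},\mathcal W_t,\mathcal W_{t+1})$ with location in $\mathcal C$ and variable in $J$. Let $\mathrm{RSS}$ be the residual sum of squares and $\nu$ its degrees of freedom. For the regressor $\mathcal W_{t-1}(v)$, let $\widehat\theta$ be its coefficient and $\omega$ its diagonal entry in the inverse Gram matrix. Set
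$$U_{uv}=\frac{(\nu-2)(\nu-4)\,\widehat\theta^{\,2}}{\mathrm{RSS}^2}-\frac{(\nu-2)\,\omega}{\mathrm{RSS}}.\tag{2}$$

*Step 2: pooling.* For $j\in J$, let $\widehat h^J_{ij}=N^{-1}\sum_{\mathcal C\subseteq S}\sum_{u,v}U_{uv}$, where $u$ and $v$ range over the coordinates of variables $i$ and $j$ in $\mathcal C$. Put $\widehat g^J_{ij}=\max(\widehat h^J_{ij},0)^{1/2}$. For $j\notin J$, put $\widehat g^J_{ij}=0$.

*Step 3: selection.* Return the row $\widehat g_i^{\widehat J}$, where $\widehat J$ minimizes, over $J\ni i$ with $|J|\le\Delta_1$,
$$\Lambda(J)=\max\big\{\|\widehat g_i^{\tilde J}-\widehat g_i^J\|_\infty:\ \tilde J\supseteq J,\ |\tilde J|\le2\Delta_1\big\}.$$

Exact inference by two-sided regression goes back to Ogawara (1951); see also Dufour and Torrès (2000). Step 2 uses the weighting of Horvitz and Thompson (1952).

## 3 Theoretical Properties

### 3.1 An Edge Concealed from Every Incomplete Clique

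**Theorem 1 (Construction).** *For every $\rho\in(0,1)$ there is $c=c(\rho)\in(0,1)$ with the following property. For every $k\ge2$ there are a set of at most $5^k$ nodes, each with a position in $[k]$, distinct nodes $x,y$ at position $k$, and nilpotent matrices $A^0,A^1$ indexed by the nodes, such that:*

*(a) $\|A^0\|,\|A^1\|\le\rho$, and columns $x$ and $y$ of $A^0$ vanish.*

*(b) $A^1$ differs from $A^0$ only in the entry $A^1(y,x)=\beta\ge c^k$.*

*(c) For every $h\in[k]$, the two stationary unit-noise VARs, restricted to the nodes outside position $h$, have the same law after a deterministic change of sign of some coordinates.*

*Property (c) persists if row $y$ of both matrices is multiplied by the same $\delta\in[0,1]$.*

Randomizing the signs makes the two laws equal.

**Theorem 2 (Impossibility of detection).** *Let $T\le\infty$, and take $k,\rho,\beta$ as in Theorem 1.*

*(a) Suppose that $m\ge5^k$ and that $[p]$ is partitioned into $k$-cliques of $\mathcal J_0$, which may have further edges. There are priors $\Pi_0,\Pi_1$ on $\mathcal B(\rho,5^k)$ such that $B_{12}=0$ under $\Pi_0$, while under $\Pi_1$ the block $B_{12}$ is diagonal with all diagonal entries $\pm\beta$. If $S$ contains none of these cliques, the data have the same law under both priors. For $n$ locations drawn uniformly without replacement, the two error probabilities of any test of $\Pi_0$ against $\Pi_1$ sum to at least*
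$$1-\frac{n^k}{k\,p^{k-1}}.$$

*(b) Suppose that $m=2$ and that $[p]$ is partitioned into cliques of size $5^k$. There are two priors on $\mathcal B(\rho,2)$, with $g_{12}=0$ and $g_{12}=5^{-k/2}\beta$ respectively, for which this sum is at least $1-5^{k^2}n^k/p^{k-1}$.*

**Remark 1.** In part (a), the edge acts within every location, so both of its endpoints are recorded at every selected location. Part (b) shows that, even for two variables, there is no $\alpha<1$ such that $p^\alpha$ random locations give uniform consistency on all bounded-degree spatial graphs.

### 3.2 Minimax Estimation Rate

**Theorem 3 (Matching bounds).** *Fix $D\ge2$, $\Delta\ge5^D$ and $\rho\in(0,1)$. Let $\mathcal J_0$ be a disjoint union of at least four cliques of size $D$. If $m\ge5^D$, $0<q\le1/2$ and $C\log m\le T\le\infty$, then*
$$\mathcal R\asymp\min(1,\Psi),\qquad \Psi=\Big(\frac{\log m}{pq^D}\Big)^{1/2}+\Big(\frac{\log m}{pq^DT^2}\Big)^{1/4}.$$
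*All constants depend only on $(D,\Delta,\rho)$. The upper bound holds for all $m\ge2$, $\Delta\ge1$ and $0<q\le1$.*

**Remark 2.** In this setting, $\mathcal R\to0$ if and only if $pq\gg p^{1-1/D}(\log m)^{1/D}$. Longer series do not change this threshold. The estimator of Section 2.2 discards every incomplete clique, and so discards almost all the data when $q\to0$. The lower bound shows that using those data gains at most a constant factor in worst-case risk.

### 3.3 General Spatial Graphs

**Theorem 4 (Error with fewer locations).** *Fix $m,\Delta,D,\rho$ and $k\ge2$, and let $T=\infty$. Let $p\to\infty$ along spatial graphs whose neighborhoods have size at most $D$.*

*(a) If $pq^k\to\infty$, then $\limsup\mathcal R\le\rho^k$. If also $k\ge D$, then $\mathcal R\to0$.*

*(b) If $pq^k\to0$, $\min(m,\Delta)\ge5^k$, and the locations can be partitioned into $k$-cliques, then $\liminf\mathcal R\ge c^k/2$.*

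**Remark 3.** In the setting of part (b), take $k\ge3$ and $q=p^{-\alpha}$ with $1/k<\alpha<1/(k-1)$. The risk is then asymptotically between $c^k/2$ and $\rho^{k-1}$. In particular, the strength in Theorem 1 must decay exponentially in $k$.

## 4 Illustrative Examples

*Two locations.* Ignoring the norm constraint, four nodes show the mechanism. Put $z,u$ at location 1 and $x,y$ at location 2, and let
$$z_t=\epsilon^z_t,\quad u_t=2z_{t-1}+\epsilon_t^u,\quad x_t=-z_{t-1}+\epsilon_t^x,\quad y_t=u_{t-1}+\beta x_{t-1}+\epsilon_t^y .$$
For both $\beta=0$ and $\beta=2$, the series $x$ and $y$ are white, with variances $2$ and $6$. Their only nonzero cross-covariance is $\operatorname{Cov}(y_t,x_{t-1})$, which equals $-2$ and $2$ respectively. Without location 1, the presence of the edge looks like a change of sign of $x$.

*A square grid.* Join each point of a grid of even side length to its eight surrounding points. The $2\times2$ squares form a partition into cliques, and neighborhoods have at most nine points. Fix $m,\Delta\ge625$ and let $T=\infty$. By Theorem 4, uniform consistency is impossible if $pq\ll p^{3/4}$ and possible if $pq\gg p^{8/9}$.

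## 5 Conclusion and Discussion

A network shared by all locations need not be learnable from a few random ones. For clique graphs with enough variables, the worst-case accuracy is governed by the number of completely observed neighborhoods. This favors selecting contiguous patches: on a disjoint union of $k$-cliques, one whole clique observed for long enough separates the hypotheses of Theorem 2(a).

The lower bounds are worst-case statements. They use exact cancellations and signs that vary across locations, and they do not cover spatially homogeneous or nonnegative models. We do not know whether exponentially many variables are needed in Theorem 1. The exact exponent for grids also remains open.

## Appendix A. Proof of Theorem 1

Call a matrix $A$ *graded* if its nodes have integer levels $\ell(u)$ such that $A(u,v)\ne0$ implies $\ell(u)=\ell(v)+1$. Such a matrix is nilpotent. Associate with it the Gaussian vector solving $\xi=A\xi+e$, where $e\sim\mathcal N(0,I)$, and identify each node with its coordinate of $\xi$.

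If $W_t$ is the stationary VAR with matrix $A$, the vectors $(W_{t+\ell(u)}(u))_u$, $t\in\mathbb Z$, solve this equation with disjoint sets of innovations. They are therefore independent copies of $\xi$, and it suffices to prove property (c) for $\xi$.

**Definition 2.** A *link of length $d$ and strength $\kappa$* is a graded system with $\|A\|\le\rho$ and positions in $[d]$, together with two linear combinations $f_-,f_+$ of its top-level nodes, each with coefficient vector of Euclidean norm at most $3$, such that:

- (L1) Nodes whose positions differ by at least $2$ are uncorrelated.
- (L2) $f_-$ is uncorrelated with all nodes outside position $1$, and $f_+$ with all nodes outside position $d$.
- (L3) $\operatorname{Cov}(f_-,f_+)=\kappa$.

We first fix constants. Let $\eta(s,t)=1-(1-1/s)(1-1/t)$, which is at most $1$ and nonincreasing in each of $s,t\ge1$. Put $\tau=\rho^2/500$. Since $\eta(t,t)\le\min(3/4,2/t)$ for $t\ge2$, we can choose $b\ge2$ with $3\sum_{t\ge2}\eta(t,t)^b\le\tau$. Set
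$$c=\tau^2/4^{b+1},\qquad w_r=c^{r-1}r^{2b},\qquad \kappa_1=1,\qquad \kappa_r=\tau w_r\quad(r\ge2).$$

**Lemma 1.** *For every $d\ge1$ there is a link of length $d$ and strength $\kappa_d$ with $n_d<5^d$ nodes.*

*Proof.* For $d=1$, take one node and let $f_-=f_+$ be that node. Now let $d\ge2$. We add a new top level and use shorter links to cancel its unwanted covariances.

*Step 1: the new level.* Let $L$ be the upper triangular $d\times d$ matrix with
$$L_{ij}=c^{j-i}\Big(\frac{j(d+1-i)}{i(d+1-j)}\Big)^b,\qquad i\le j.$$
Then $L_{ij}L_{jl}=L_{il}$ for $i\le j\le l$. Hence $L^{-1}=I-F$, where the only nonzero entries of $F$ are $F_{i,i+1}=L_{i,i+1}\le4^bc\le1/2$. With $E_1=\operatorname{diag}(1,0,\dots,0)$, define
$$M=\begin{pmatrix}I&0\\-\tau E_1&I\end{pmatrix}\begin{pmatrix}I-F&0\\0&I-F'\end{pmatrix}.$$
We have $\|M\|,\|M^{-1}\|\le3$. Since $LE_1=E_1$,
$$M^{-1}(M^{-1})'=\begin{pmatrix}LL'&\tau E_1L\\ \tau L'E_1&L'(I+\tau^2E_1)L\end{pmatrix}.\tag{3}$$

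The $2d$ new nodes are $Z=M\zeta+e$, where $e$ is fresh standard noise and $\zeta$ is a vector of linear combinations of nodes one level below. Place $Z_i$ and $Z_{d+i}$ at position $i$. Write
$$\chi=(\phi_1,\dots,\phi_d,\psi_1,\dots,\psi_d)'=M^{-1}Z=\zeta+M^{-1}e.$$
Give $\phi_i$ the *mark* $i-\frac12$ and $\psi_j$ the mark $j+\frac12$. By the form of $M$, a new node at position $i$ is a combination of coordinates of $\chi$ with marks $i\pm\frac12$.

*Step 2: cancellation.* We choose $\zeta$ so that, for some diagonal matrices $D_1,D_2$,
$$\operatorname{Var}(\chi)=\begin{pmatrix}D_1&\tau L\\ \tau L'&D_2\end{pmatrix}.\tag{4}$$
By (3), this requires the following off-diagonal covariances $P$ of $\zeta$, with all others zero.

| Pair | Range | $P$ | Distance between marks |
|---|---|---|---|
| $(\phi_i,\phi_j)$ | $i<j$ | $-(LL')_{ij}$ | $j-i$ |
| $(\psi_i,\psi_j)$ | $i<j$ | $-(L'(I+\tau^2E_1)L)_{ij}$ | $j-i$ |
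| $(\phi_i,\psi_j)$ | $2\le i\le j$ | $\tau L_{ij}$ | $j-i+1$ |

Every distance $r$ in the table lies in $[d-1]$. For each pair, place an independent link of length $r$ on the $r$ positions between the two marks. Shift the levels of these links so that their top levels coincide.

Start from $\zeta=0$. For each pair, put $\lambda=|P|/\kappa_r$ and use the functionals $f_\pm$ of its link: add $\sqrt\lambda f_-$ to the coordinate of $\zeta$ with the smaller mark, and $\operatorname{sign}(P)\sqrt\lambda f_+$ to the other. Independence and (L3) give (4).

*Step 3: properties (L1)–(L3).* We claim that a coordinate of $\chi$ with mark $\pi$ is uncorrelated with all nodes outside positions $\pi\pm\frac12$. For old nodes, this follows from (L2) for the shorter links. For new nodes, (4) gives
$$\operatorname{Cov}(Z,\chi)=\begin{pmatrix}I&0\\-\tau E_1&I\end{pmatrix}\begin{pmatrix}(I-F)D_1&\tau I\\ \tau I&(I-F')D_2\end{pmatrix},$$
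and the rows at position $i$ are supported on marks $i\pm\frac12$. This proves the claim.

It follows that a new node at position $i$ is correlated only with positions $i-1,i,i+1$. Pairs of old nodes satisfy (L1) by induction and independence. Taking $f_-=\phi_1$ and $f_+=\psi_d$ gives (L2). Their coefficient norms are at most $\|M^{-1}\|\le3$, and their covariance is $\tau L_{1d}=\kappa_d$.

*Step 4: the operator norm.* For $i<j$ and $r=j-i+1$, put
$$H_{ij}=L_{ij}/w_r=\{\eta(i,r)\,\eta(d+1-j,r)\}^b.$$
Apart from $H_{1d}=1$, these entries sum to at most $\tau$ in each row and in each column. Indeed, fix $i$. For $i<j<d$, the number $\min(d+1-j,r)$ is at least $2$ and takes each value at most twice. For $j=d$ and $i\ge2$, we have $H_{id}\le\eta(2,2)^b$. The choice of $b$ gives the row bound. The column bound follows from the symmetry $(i,j)\mapsto(d+1-j,d+1-i)$.

We now sum $\lambda$ over the pairs containing a fixed coordinate of $\chi$. A pair $(\phi_i,\psi_j)$ has $\lambda=\tau$ if $i=j$, and $\lambda=H_{ij}$ otherwise. Since $i\ge2$, these pairs contribute at most $2\tau$.

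For the other two types, multiplicativity and $L_{ij}\le2^{i-j}$ give $|P|\le\frac43(1+\tau^2)L_{ij}\le2L_{ij}$. Therefore
$$\lambda\le\frac{2H_{ij}w_r}{\tau w_{r-1}}\le\frac{2\cdot4^bc}{\tau}H_{ij}=\frac\tau2H_{ij}.$$
These pairs contribute at most $\frac\tau2(1+2\tau)\le\tau$. The total is thus at most $3\tau$.

Let $Q$ be the coefficient matrix of $\zeta$ on the old top-level nodes. Different links use disjoint nodes, so for any $v\in\mathbb R^{2d}$,
$$\|Q'v\|^2\le\sum_{\text{pairs }(\alpha,\mu)}18\lambda_{\alpha\mu}(v_\alpha^2+v_\mu^2)\le54\tau\|v\|^2.$$
Hence $\|MQ\|^2\le486\tau\le\rho^2$. The block $MQ$ occupies new rows and columns that were previously zero. The whole matrix therefore has norm at most $\rho$.

*Step 5: the number of nodes.* The table has $3(d-r)$ pairs at distance $r$. Using $n_r\le5^r-1$,
$$n_d=2d+3\sum_{r<d}(d-r)n_r\le2d-\tfrac32d(d-1)+\tfrac{15}{16}5^d\le1+\tfrac{15}{16}5^d<5^d.\qquad\square$$

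*Completion of the proof.* Take the link of length $k$ and let $x=Z_k$. The combination $f_-=\sum_{j\le k}L_{1j}Z_j$ has coefficient $L_{1k}=w_k$ on $x$. Add a node $y$ at position $k$, one level above the top, defined under $A^0$ and $A^1$ respectively by
$$y=\tfrac\rho6(f_--w_kx)+e_y,\qquad y=\tfrac\rho6(f_-+w_kx)+e_y .$$
The coefficient on $x$ is $0$ or $\beta=\rho w_k/3\ge c^k$. Each new row has norm at most $\rho$ and uses only columns that were zero. This proves (a) and (b).

For (c), deleting position $k$ deletes $y$, so the laws coincide. If $h<k$, change the sign of every node at a position greater than $h$, except $y$. We compare the covariances of the remaining nodes.

- Covariances not involving $y$ are unaffected, because the two sides of $h$ are uncorrelated by (L1).
- A node to the left of $h$ is uncorrelated with $x$, by (L1). Its covariance with $y$ is the same in both systems.
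- A node other than $y$ to the right of $h$ is uncorrelated with $f_-$, by (L2). Its covariance with $y$ has opposite signs in the two systems.
- The variance of $y$ is the same in both systems, because $\operatorname{Cov}(f_-,x)=0$.

The sign change therefore maps one centered Gaussian law to the other. The argument does not depend on the factor $\rho/6$, which gives the last assertion. $\square$

The final step is the familiar switching argument for signed graphs: the sign of a cycle becomes immaterial once a vertex is deleted (Zaslavsky, 1982).

## Appendix B. Proof of Theorem 2

A *signed copy* of $A^z$, for $z\in\{0,1\}$, is $OA^zO$, where $O$ is diagonal with independent uniform signs. Its stationary process is distributed as $O$ times the original process. A uniform $O$ absorbs any deterministic sign change. By Theorem 1(c), signed copies of $A^0$ and $A^1$ thus give the same law whenever some position is entirely unobserved. Below, all copies are independent, and all unused coordinates are white noise.

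(a) Identify the nodes with distinct variables, with $y=1$ and $x=2$. Label each clique by $\mathbb Z/k\mathbb Z$. Under $\Pi_z$, place $k$ signed copies of $A^z$ in every clique. The $r$-th copy puts a node of position $h$ at location $h+r$. The copies occupy disjoint coordinates, so $\mathbf B\in\mathcal B(\rho,5^k)$. Since $x$ and $y$ share a position, $B_{12}$ has the stated form.

If a location of a clique is missing, every copy in that clique loses a position. The laws therefore agree unless $S$ contains one of the cliques. For $n$ uniform locations, this has probability at most $(p/k)(n/p)^k$, which bounds the total variation distance.

(b) Place one signed copy in each clique, with its nodes at distinct locations. Assign $x$ to variable 2 and all other nodes to variable 1. By Theorem 1(a) and (b), $B_{12}$ is either zero or has one entry $\pm\beta$ per clique. The laws agree unless $S$ has at least $k$ points in some clique. This has probability at most $p\,5^{k^2}(n/p)^k$. $\square$

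## Appendix C. Proof of Theorem 3

### C.1 Lower Bound

Let $n_0=p/D$, $m_0=\lfloor m/5^D\rfloor$ and $\ell=\log(2m_0)\asymp\log m$. Form $m_0$ disjoint groups of $5^D$ variables. For each group and each clique, use one signed copy from Theorem 1 with $k=D$ and with row $y$ multiplied by $\delta$. Nodes are variables of the group, and positions are locations of the clique.

Independently for each group, draw a fair bit $z$. If $z=0$, all cliques use $A^0$. If $z=1$, a uniformly random set of $K$ cliques uses $A^1$ and the rest use $A^0$. Then $g_{yx}=z\delta\beta\sqrt{K/p}$.

Given $S$, the groups are independent. Let $P_z$ be the law of one group's data and put $a=\int\min(dP_0,dP_1)$. The best probability of guessing all bits correctly is $(1-a/2)^{m_0}$. By Markov's inequality, with probability at least $1/2$ the number $n_S$ of complete cliques satisfies
$$n_S\le2q^Dn_0\le N.\tag{5}$$
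Thresholding an estimator gives a guess of the bits. Consequently, if $a\ge1/(8m_0)$ on the event (5), then
$$\mathcal R\ge\tfrac14(1-e^{-1/16})\,\delta\beta\sqrt{K/p}.\tag{6}$$

*First term.* Take $\delta=1$ and $K=\min\{\lfloor n_0/4\rfloor,\lceil\ell/(5q^D)\rceil\}$. If the $K$ chosen cliques are all incomplete, the data have law $P_0$. Since $q^D\le1/4$, on (5) we obtain
$$a\ge\prod_{l=0}^{K-1}\Big(1-\frac{n_S}{n_0-l}\Big)\ge\big(1-\tfrac83q^D\big)^K\ge e^{-5q^DK}\ge e^{-\ell-5/4}\ge\frac1{8m_0}.$$
Thus (6) gives $\mathcal R\gtrsim\min(1,\sqrt{\ell/N})$.

*Second term.* It remains to treat $N\ge\ell$ and $T<\infty$. Take $K=n_0$. Incomplete cliques contribute identical factors to $P_0$ and $P_1$.

In a complete clique, condition on the signs and entire paths of all nodes other than $y$. Their law depends on neither $z$ nor $\delta$. The observed path of $y$ then has law $\frac12\mathcal N(\delta\mu,I)+\frac12\mathcal N(-\delta\mu,I)$. Here $\mu\in\mathbb R^{T+1}$ has, unconditionally, centered Gaussian entries of variance at most $\rho^2/(1-\rho^2)$.

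The $\chi^2$-divergence of this mixture from $\mathcal N(0,I)$ is $\cosh(\delta^2\|\mu\|^2)-1$. Its squared Hellinger distance, normalized to lie in $[0,2]$, is therefore at most
$$\min\{2,\cosh(\delta^2\|\mu\|^2)-1\}\le\delta^4\|\mu\|^4.$$
Average this bound and apply the triangle inequality through the model with $\delta=0$. The squared Hellinger distance between the two hypotheses is then at most $C_1\delta^4T^2$ per complete clique, for some $C_1\ge1$.

Choose $\delta^4=\ell/(2C_1NT^2)\le1$. On (5), the Hellinger affinity of $P_0$ and $P_1$ is at least $(1-\ell/(4N))^N\ge e^{-\ell/2}$. Le Cam's inequality gives $a\ge e^{-\ell}/2=1/(4m_0)$. Now (6) yields $\mathcal R\gtrsim(\ell/(NT^2))^{1/4}$. $\square$

### C.2 Upper Bound

The zero estimator has risk at most $1$, and the case $T=\infty$ follows from large finite $T$. It thus suffices to show that the estimator of Section 2.2 has risk at most $C\Psi$.

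*Step 1: an exact linear model.* Let $W_t$ be the process in one clique and $A$ its transition matrix. Given $W_{-1}$, the density of $W_0,\dots,W_{T+1}$ is proportional to $\exp(-\frac12\sum_{t=0}^{T+1}\|W_t-AW_{t-1}\|^2)$. Put $\lambda_u=1+(A'A)_{uu}\in[1,2]$. For $0\le t\le T$, the law of $W_t(u)$ given all other coordinates is Gaussian, with variance $1/\lambda_u$ and mean
$$\lambda_u^{-1}\Big\{(AW_{t-1})_u+(A'W_{t+1})_u-\sum_{v\ne u}(A'A)_{uv}W_t(v)\Big\}.\tag{7}$$
Coordinates whose times are pairwise at least two apart are conditionally independent given the rest.

Let $J_i$ consist of $i$, its parents and children in the network, and the parents of its children. Then $|J_i|\le\Delta_1$. If $u$ belongs to variable $i$, (7) involves only variables in $J_i$.

Fix $J\supseteq J_i$ with $|J|\le2\Delta_1$. Conditionally on its design, the regression of Section 2.2 is an ordinary Gaussian linear model. The design has full rank almost surely, and $\nu\ge T/4$ if the constant in $T\ge C\log m$ is large enough. Hence
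$$\lambda_u\widehat\theta=A_{uv}+\sqrt{\lambda_u\omega}\,Z,\qquad\lambda_u\mathrm{RSS}=X,$$
where $Z\sim\mathcal N(0,1)$, $X\sim\chi^2_\nu$ and $\omega$ are independent.

The quantity $1/\omega$ is the squared distance of the column $(W_{t-1}(v))_t$ from the span of the other columns. The regression windows are disjoint, so this column shares no entries with the others. Given all coordinates outside it, the column is Gaussian with covariance $I/\lambda_v$. Therefore $\lambda_v/\omega$ is conditionally noncentral $\chi^2_{\nu+1}$, and $\omega$ is stochastically at most $2/\chi^2_\nu$.

*Step 2: moments.* Equation (2) becomes
$$U_{uv}=\frac{(\nu-2)(\nu-4)}{X^2}\big(A_{uv}+\sqrt{\lambda_u\omega}Z\big)^2-\frac{\nu-2}{X}\lambda_u\omega .$$
For integers $l\le\nu/4$, we have $\mathbb EX^{-l}=\prod_{s=1}^l(\nu-2s)^{-1}\le(2/\nu)^l$. Also $\|Z^2\|_l\le2l$. Independence gives
$$\mathbb EU_{uv}=A_{uv}^2,\qquad\|U_{uv}\|_l\le C(A_{uv}^2+l/T)\quad\text{for integers }2\le l\le\nu/8.\tag{8}$$

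*Step 3: pooling.* Fix $j\in J$ and write $g=g_{ij}$. For each clique let $Y_{\mathcal C}=\mathbf 1\{\mathcal C\subseteq S\}\sum_{u,v}U_{uv}$ and $b_{\mathcal C}=\sum_{u,v}A_{uv}^2\le D$. The $Y_{\mathcal C}$ are independent and $\sum_{\mathcal C}b_{\mathcal C}=pg^2$. Thus $\mathbb E\widehat h^J_{ij}=g^2$.

Take $r=2\lceil\log m\rceil\le\nu/8$. For $l\in\{2,r\}$, use (8) and $(l/T)^l\le4^l/T^2$ to get
$$\sum_{\mathcal C}\mathbb E|Y_{\mathcal C}-\mathbb EY_{\mathcal C}|^l\le C^lV,\qquad V=N(g^2+T^{-2}).$$
We use Rosenthal's inequality in the following form (Pinelis, 1994, Theorem 4.1). For independent centered $Z_s$ and $r\ge2$, with an absolute constant $C$,
$$\Big\|\sum_sZ_s\Big\|_r\le C\Big\{\Big(r\sum_s\mathbb EZ_s^2\Big)^{1/2}+r\Big(\sum_s\mathbb E|Z_s|^r\Big)^{1/r}\Big\}.$$
Since $rV^{1/r}\le2(r+\sqrt{rV})$, it gives
$$\|\widehat h^J_{ij}-g^2\|_r\le C(\sqrt{rV}+r)/N\le C(g\Psi+\Psi^2).$$
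The error $|\widehat g^J_{ij}-g|$ is bounded both by $|\widehat h^J_{ij}-g^2|/g$ and by $|\widehat h^J_{ij}-g^2|^{1/2}$. Using the first bound if $g\ge\Psi$ and the second otherwise, we find $\|\widehat g^J_{ij}-g\|_r\le C\Psi$. For $j\notin J$ the error is zero.

*Step 4: selection.* Let $\mathcal E$ be the largest of these errors over all $i$, $j$ and $J\supseteq J_i$ with $|J|\le2\Delta_1$. There are at most $m^C$ such triples, so $\mathbb E\mathcal E\le m^{C/r}C\Psi\le C\Psi$. We have $\Lambda(\widehat J)\le\Lambda(J_i)\le2\mathcal E$. Comparing with the set $\widehat J\cup J_i$ gives
$$\|\widehat g_i^{\widehat J}-g_i\|_\infty\le\Lambda(\widehat J)+\mathcal E\le3\mathcal E$$
for every $i$. $\square$

## Appendix D. Proof of Theorem 4

(b) Under the priors of Theorem 2(a), $g_{12}$ equals $0$ or $\beta$, and the total variation distance is at most $pq^k/k$. Hence $\mathcal R\ge\frac\beta2(1-pq^k/k)$.

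(a) We combine Horvitz–Thompson weighting with a polynomial approximation of the inverse covariance. Such approximations are also used by Kong and Valiant (2018).

Let $C_0=\sum_{l\ge0}\mathbf B^l(\mathbf B')^l$ and $C_1=\mathbf BC_0$ be the autocovariances at lags $0$ and $1$. By ergodicity, the data determine their entries for all pairs of selected locations. The matrix $E=I-(1-\rho^2)C_0$ satisfies $\|E\|\le\rho^2$. With $h=\lfloor k/2\rfloor$, define
$$\widetilde{\mathbf B}=(1-\rho^2)C_1\sum_{l<h}E^l=\mathbf B(I-E^h).$$
Then $\|\widetilde{\mathbf B}-\mathbf B\|\le\rho^{2h+1}\le\rho^k$. Thus $\|\widetilde B_{ij}\|_F/\sqrt p$ is within $\rho^k$ of $g_{ij}$.

For $Z\in\{C_1,E\}$, let $Z^{[R]}$ retain only the entries whose locations are within graph distance $R$. The terms of degree at most $R$ in the series for $Z$ are supported on these entries, and a ball of radius $R$ has at most $D^R$ locations. Therefore
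$$\|Z-Z^{[R]}\|_F\le\frac{\sqrt{mp}\,\rho^R}{1-\rho^2},\qquad\|Z^{[R]}\|\le\frac{mD^R}{1-\rho^2}.$$
Truncating the factors of a product $Z_1\cdots Z_l$ at radii $R_1,\dots,R_l$ causes the error
$$\sum_{a=1}^lZ_1^{[R_1]}\cdots Z_{a-1}^{[R_{a-1}]}\big(Z_a-Z_a^{[R_a]}\big)Z_{a+1}\cdots Z_l .$$
Given $\varepsilon>0$, choose $R_1,R_2,\dots$ successively, independently of $p$ and $\mathbf B$, so that the truncated version $\overline{\mathbf B}$ of $\widetilde{\mathbf B}$ satisfies $\|\overline{\mathbf B}-\widetilde{\mathbf B}\|_F\le\varepsilon\sqrt p$.

Each entry of $\overline{\mathbf B}$ is a sum of products along paths with at most $h-1$ intermediate locations. Expanding the squares gives $\|\overline B_{ij}\|_F^2=\sum_{\mathcal U}t_{\mathcal U}$, over sets $\mathcal U$ of at most $2h\le k$ locations with bounded diameter. Each $t_{\mathcal U}$ is bounded and depends only on covariances within $\mathcal U$. Each $\mathcal U$ meets a bounded number of the other sets. The statistic
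$$\frac1p\sum_{\mathcal U\subseteq S}q^{-|\mathcal U|}t_{\mathcal U}$$
therefore has mean $\|\overline B_{ij}\|_F^2/p$ and variance at most $C/(pq^k)\to0$. Estimate $g_{ij}$ by the square root of its positive part. Since $m$ is fixed, $\limsup\mathcal R\le\rho^k+\varepsilon$, and $\varepsilon$ is arbitrary.

Finally, let $k\ge D$. Row $s$ of $B_{ij}$ is determined exactly by the population regression of variable $i$ at location $s$ on all lagged variables in the neighborhood of $s$. Apply the same weighting to the squared row norms, with the neighborhoods as the sets $\mathcal U$. The resulting statistic has mean $g_{ij}^2$ and variance at most $C/(pq^D)\to0$. $\square$

## References

Bai, P. (2026). High-dimensional multivariate VAR estimation with spatio-temporal structure. arXiv:2605.00806.

Dalle, G. and De Castro, Y. (2022). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

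Dufour, J.-M. and Torrès, O. (2000). Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. *Journal of Econometrics* 99, 255–289.

Geiger, P., Zhang, K., Gong, M., Janzing, D. and Schölkopf, B. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*. arXiv:1411.3972.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 663–685.

Jalali, A. and Sanghavi, S. (2012). Learning the dependence graph of time series with latent factors. *ICML*.

Klusowski, J. M. and Wu, Y. (2018). Counting motifs with graph sampling. *COLT*. arXiv:1802.07773.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Matta, V., Santos, A. and Sayed, A. H. (2020). Graph learning under partial observability. *Proceedings of the IEEE* 108. arXiv:1912.08465.

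Ogawara, M. (1951). A note on the test of serial correlation coefficients. *Annals of Mathematical Statistics* 22, 115–118.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.

Zaslavsky, T. (1982). Signed graphs. *Discrete Applied Mathematics* 4, 47–74.
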